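\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title[The number of neighbors of a Markov random field]{When can the number of neighbors of a real-valued Markov random field be estimated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonparametric spatial predictors require the number of neighbors of the underlying Markov random field. We study when this number can be estimated from one realization, for stationary real-valued fields on $\Z^N$ whose one-site conditional density is continuous and everywhere positive. In general it cannot: no estimator is consistent, even among finitely dependent fields with Gaussian marginals and $C^\infty$ conditional densities. We then locate three exact boundaries. If the conditional law of a site depends on at most $D$ linear combinations of its neighbors, a consistent estimator exists if and only if $D\le3$. If the conditional density is locally in a given Denjoy--Carleman class, one exists if and only if the class is quasi-analytic. Neither estimator needs a mixing condition. Under polynomial strong mixing and no further assumption, a function of the neighborhood can be estimated if and only if it depends only on the subgroup of $\Z^N$ that the neighborhood generates.
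\end{abstract}
\maketitle

\noindent\textsc{Keywords:} Markov random fields; Spatial prediction; Order estimation; Dimension reduction; Quasi-analytic classes.

\section{Introduction}

A basic task in spatial statistics is to reconstruct a random field $(\xi_i,\ i\in\Z^N)$ at a site where it was not observed. For Gaussian fields, kriging solves the problem. For other fields one usually assumes a Markov property and regresses the value at a site on the values at its $d$ nearest neighbors. The kernel predictor of Biau and Cadre \cite{BC} is built in this way. It needs no parametric model, but it needs $d$.

Loubes and Yao \cite{LY} combined this predictor with the dimension reduction model of Li \cite{Li}, in which the neighbors act through $D$ linear combinations. They proposed that dimension reduction should also supply $d$, and suggested adding neighbors $i$ until the inverse regression $\EE(\xi_i|\xi_0)$ vanishes. This rule does not identify $d$, because the Markov property gives only conditional independence. For a Gaussian autoregression of order one, $\EE(\xi_i|\xi_0)=\rho^{|i|}\xi_0$ at every lag. Their question remains: can $d$ be learned from the data, and does dimension reduction help?

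For discrete data the first question has a positive answer. The order of a Markov chain can be estimated consistently on a finite alphabet \cite{CS,PS} and on a countable one \cite{MW}. Csisz\'ar and Talata \cite{CT} proved the same for the neighborhood of a field on a finite alphabet, without any mixing condition. For real-valued time series, consistent selection of the lags of a regression is known under regularity and mixing assumptions, see Cheng and Tong \cite{ChT}.

The closest negative results concern \emph{i.i.d.} samples. Shah and Peters \cite{SP} showed that a test of conditional independence with a uniform level has no power. This does not in itself exclude consistency at each fixed distribution. Boeken et al.\ \cite{BSGM} showed that conditional independence cannot be tested consistently from measurements of finite precision, and that equicontinuity restores testability. In these problems the response and the conditioning variable can be perturbed separately. In a stationary field every site plays both roles.

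We work with fields whose conditional density is continuous and positive on the whole space. We first show that $d$ cannot be estimated, even for fields that are smooth, finitely dependent and arbitrarily close to Gaussian white noise. For $N=1$, no consistent procedure separates real-valued Markov chains of order one from those of order two. We then show that dimension reduction, applied to the conditional law, does help: it makes the whole neighborhood estimable when $D\le3$, with no further smoothness and no mixing. It fails as soon as $D=4$ is allowed. We also find the exact local smoothness that suffices in the Denjoy--Carleman scale, and everything that can be learned about the neighborhood under polynomial mixing alone.

Several ingredients are classical. Information is hidden in the fine digits of a variable as in \cite{SP}, and passed along a path as in the decoration of Ising models \cite{Fi}. The diagonal argument is of the kind used for discernibility in \cite{DP,DL}. Markov chains that are finitely dependent were studied in \cite{AGK}. Our estimators use the coding sets of Besag \cite{Be}.

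Section \ref{s:set} gives the notations and a preliminary estimate. Section \ref{s:est} contains the results for general fields, and Section \ref{s:red} those for the dimension reduction model. Section \ref{s:con} concludes. All proofs are in Section \ref{s:pr}.

\section{General setting and preliminary results}\label{s:set}

\subsection{Notations and assumptions}

Let $N\ge1$. The field is observed on $\mathcal I_n=\{1,\dots,n\}^N$. We put $\hat n=n^N$ and $B_k=\{-k,\dots,k\}^N$, and $\mathrm{dist}$ is the distance of the maximum norm. The nonzero sites are listed as $i(1),i(2),\dots$ by nondecreasing Euclidean norm. We write $x_A=(x_i)_{i\in A}$, $e_i$ for the unit vector at site $i$, and
\[
\Delta_{i,h}f(x)=f(x+he_i)-f(x).
\]
The standard normal law and density are $\gamma$ and $\varphi$.

Let $\mathcal M$ be the class of strictly stationary real-valued fields with the following property. For some finite $V\subset\Z^N\setminus\{0\}$, the law of $\xi_0$ given $(\xi_i,\ i\ne0)$ has a density $p(\,\cdot\,|\xi_V)$, where $p$ is continuous and positive on $\R\times\R^V$. We attach the following parameters to such a field.
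\begin{itemize}
\item The \emph{neighborhood} is the smallest such set $V$. It is symmetric (Lemma \ref{l:comp}). The subgroup it generates is $\langle V\rangle$.
\item The \emph{number of neighbors} is the least $d$ with $V\subset\{i(1),\dots,i(d)\}$.
\item When the regression function $m(x)=\int y\,p(y|x)\,dy$ exists, $d_0\le d$ is the least number of nearest neighbors that determine it. It is the number needed for mean square prediction.
\item The \emph{dimension reduction space} is the smallest subspace $S\subset\R^V$ such that $p(y|x)$ depends on $x$ only through its projection on $S$. We put $D=\dim S$.
\end{itemize}
Note that $V$ is the union of the supports of the vectors of $S$.

An estimator $\hat\theta_n$ of a discrete parameter $\theta$ is a measurable function of $\xi_{\mathcal I_n}$. It is \emph{weakly consistent} on a class if $\PP(\hat\theta_n=\theta)\to1$ for each field of the class. It is \emph{strongly consistent} if, for each such field, almost surely $\hat\theta_n=\theta$ for all large $n$. No uniformity over the class is asked.

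\subsection{Spatial dependency}

\subsubsection{Mixing condition}
Let $\alpha$ be the strong mixing coefficient of two $\sigma$-fields. The field is \emph{polynomially mixing} if there are $C,c>0$ such that, for all finite $A$ and all $t\ge1$,
\begin{equation}\label{e:mix}
\alpha\bigl(\sigma(\xi_A),\ \sigma(\xi_j:\mathrm{dist}(j,A)\ge t)\bigr)\le C|A|^Ct^{-c}.
\end{equation}
This is weaker than the mixing condition of \cite{LY}. The field is \emph{finitely dependent} if, for some $t$, its restrictions to any two sets at distance at least $t$ are independent. Mixing is assumed only where it is stated.

\subsubsection{Local dependency measures}
We measure local dependence by the log odds ratio
\[
\Psi(x)=\log\frac{p(x_0|x_V)\,p(0|0)}{p(0|x_V)\,p(x_0|0)},\qquad x\in\R^{\Z^N}.
\]
It vanishes if $x_0=0$ or $x_V=0$. A site $u\ne0$ is in $V$ exactly when $\Psi$ depends on $x_u$. For an integer $R\ge1$, call $[-R,R]^{\Z^N}$ the \emph{window}, and put
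\begin{align*}
\kappa_R(u)&=\sup\{|\Psi(x)-\Psi(x')|:\ x,x'\text{ differ only at }u\},\\
\tau_R&=\sup|\Psi(x+2he_0)-2\Psi(x+he_0)+\Psi(x)|,\\
\omega_R(h)&=\sup\{|\Psi(x)-\Psi(x')|:\ \|x-x'\|_\infty\le h\},
\end{align*}
where all arguments of $\Psi$ lie in the window. We define $\kappa_R^*(u)\in[0,\infty]$ like $\kappa_R(u)$, except that $x_u$ and $x'_u$ range over all of $\R$. Let $V_R=\{u\ne0:\kappa_R(u)>0\}$, so that $V=\bigcup_RV_R$.

\subsection{Estimation of the odds ratio}

For $k\ge1$, divide $[-k,k)^{B_k}$ into half-open cubic cells of side $1/k$. Let $\mathcal L_{k,n}$ be the set of $i\in((k+1)\Z)^N$ with $i+B_k\subset\mathcal I_n$. Let $\nu_k(x)$ be the number of $i\in\mathcal L_{k,n}$ such that $(\xi_{i+j})_{j\in B_k}$ falls in the cell of $x$.

From now on $k=k_n$ is the largest level at which every cell has a count of at least $\hat n^{4/5}$. Writing $x=(x_0,x_*)$, we set
\[
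\hat\Psi_n(x)=\log\frac{\nu_k(x_0,x_*)\,\nu_k(0,0)}{\nu_k(0,x_*)\,\nu_k(x_0,0)}.
\]
For $R<k$ and $u\in B_k\setminus\{0\}$, define $\hat\kappa_R(u)$, $\hat\kappa_R^*(u)$ and $\hat\tau_R$ by replacing $\Psi$ by $\hat\Psi_n$, $\Z^N$ by $B_k$, and $\R$ by $[-k,k)$. When $k_n$ is undefined or too small for a formula below, the estimator takes an arbitrary value.

\begin{lem}\label{l:est}
For every field of $\mathcal M$, the following holds almost surely. We have $k_n\to\infty$. For all large $n$, all $R\ge1$ and all $x\in[-k,k)^{B_k}$ with $|x_i|\le R$ on $V\cup\{0\}$,
\begin{equation}\label{e:est}
|\hat\Psi_n(x)-\Psi(x)|\le\delta_n(R):=4\omega_{R+1}(1/k)+1/k .
\end{equation}
\end{lem}

It follows that for large $n$, all $R<k$ and all $u\in B_k\setminus\{0\}$,
\begin{equation}\label{e:c1}
|\hat\kappa_R(u)-\kappa_R(u)|\le2\delta_n(R),\qquad|\hat\tau_R-\tau_R|\le4\delta_n(R).
\end{equation}
The bound \eqref{e:est} does not restrict the coordinates outside $V\cup\{0\}$, and it gives pointwise convergence of $\hat\Psi_n$. Hence we also have
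\begin{equation}\label{e:c2}
\hat\kappa_R^*(u)\le2\delta_n(R)\ \text{ if }u\notin V,\qquad\liminf_n\hat\kappa_R^*(u)\ge\kappa_R^*(u)\ \text{ for fixed }R,u.
\end{equation}

\section{Estimation of the number of neighbors}\label{s:est}

\subsection{Weak consistency}

Fix $\varepsilon\in(0,1)$. Let $\mathcal F$ be the class of finitely dependent fields of $\mathcal M$ with $\xi_0\sim\gamma$, with $p\in C^\infty$, and with
\[
(1-\varepsilon)\varphi(y)\le p(y|x)\le(1+\varepsilon)\varphi(y)\quad\text{for all }x,y.
\]

\begin{thm}\label{t:no}
\begin{enumerate}
\item Let $u\ne0$. On the fields of $\mathcal F$ whose neighborhood is $\{\pm u\}$ or $\{\pm u,\pm2u\}$, none of $d$, $d_0$ and $D$ has a weakly consistent estimator.
\item Suppose that $\PP(\hat d_n\ge d_0)\to1$ for every field of $\mathcal F$. Then there is a polynomially mixing field of $\mathcal M$, with $p\in C^\infty$ and $d=2N$, for which
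\[
\limsup_n\hat d_n=\infty\quad\text{almost surely.}
\]
\end{enumerate}
\end{thm}

By (2), one cannot even estimate an upper bound for $d$ and keep the estimates bounded. Any rule that always ends up with enough neighbors for prediction selects arbitrarily many on some nearest-neighbor field.

\subsection{Strong consistency}

Since $C^\infty$ is not enough, we use a finer scale. Let $M=(M_r)_{r\ge0}$ be nondecreasing and log-convex, with $M_0=1$. The Denjoy--Carleman class $\mathcal C^M$ consists of the smooth functions $f$ on a Euclidean space such that, on each compact set and for some $C$,
\[
|\partial^af|\le C^{|a|+1}\,|a|!\,M_{|a|}\quad\text{for all multi-indices }a.
\]
We recall the following facts (see \cite{Th}). The class contains the analytic functions and is stable under sums, products and composition. If
\begin{equation}\label{e:qa}
\sum_{r\ge0}\frac{M_r}{(r+1)M_{r+1}}=\infty,
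\end{equation}
it is \emph{quasi-analytic}, so a member that vanishes on an open set vanishes identically. Otherwise it contains a nonzero function supported in any given open interval.

\begin{thm}\label{t:qa}
Consider the fields of $\mathcal M$ with $p\in\mathcal C^M$. If \eqref{e:qa} holds, then
\[
\hat V_n=\{u\in B_k\setminus\{0\}:\ \hat\kappa_1(u)>k^{-1/2}\}
\]
is a strongly consistent estimator of $V$ on this class. If \eqref{e:qa} fails, then $d$ has no weakly consistent estimator on this class.
\end{thm}

For example, analytic densities ($M_r=1$) allow estimation, and Gevrey densities ($M_r=r!^{\,s}$ with $s>0$) do not. The next result says what can still be learned with no smoothness.

\begin{thm}\label{t:gr}
Let $\theta$ be a function on the finite symmetric subsets of $\Z^N\setminus\{0\}$. The following are equivalent.
\begin{enumerate}
\item $\theta(V)$ has a strongly consistent estimator on the polynomially mixing fields of $\mathcal M$.
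\item $\theta(V)$ has a weakly consistent estimator on $\mathcal F$.
\item $\theta(V)$ depends only on $\langle V\rangle$.
\end{enumerate}
\end{thm}

For $N=1$, one can thus learn the greatest common divisor of the lags in $V$, and nothing else about them. We add two simpler positive results.

\begin{prop}\label{p:pos}
\begin{enumerate}
\item Let $\mathcal P_1,\mathcal P_2,\ldots\subset\mathcal M$ be classes such that $\sup_{\mathcal P_j}\omega_R(h)\to0$ as $h\to0$, for all $j$ and $R$. Then $V$ has a strongly consistent estimator on $\bigcup_j\mathcal P_j$.
\item There is an estimator with $\liminf_n\hat d_n=d$ almost surely, for every field of $\mathcal M$.
\end{enumerate}
\end{prop}

\begin{rem*}
Part (1) covers all fields with $\omega_R(h)\le CR^Ch^s$ for some unknown $C,s>0$, and so all Gaussian fields of $\mathcal M$. It also shows where the difficulty in Theorem \ref{t:no} lies: the derivatives of $p$ exist, but their growth is not known. By Theorem \ref{t:no}(2), every estimator as in (2) has an infinite upper limit on some field.
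\end{rem*}

\section{Dimension reduction and the number of neighbors}\label{s:red}

\subsection{The model}

We now assume that the conditional law of $\xi_0$ depends on the other sites only through $\Phi\,\xi_V$, where $\Phi$ has at most $D_{\max}$ rows. In our notation, $D\le D_{\max}$. This is Li's form of the model. It concerns the conditional law, whereas the model in \cite{LY} is written for the regression function. The set $V$, the matrix $\Phi$ and the form of the law are unknown, and there is no bound on the size of $V$.

\begin{thm}\label{t:D}
Consider the fields of $\mathcal M$ with $D\le D_{\max}$. If $D_{\max}\le3$, the algorithm below gives a strongly consistent estimator of $V$, hence of $d$, on this class. If $D_{\max}\ge4$, then $d$ has no weakly consistent estimator on this class.
\end{thm}

The positive part rests on a gap property. With at most three indices, stationarity prevents any neighbor from being much weaker than the nonlinear part of the interaction.

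\begin{lem}\label{l:gap}
Take a field of $\mathcal M$ with $D\le3$.
\begin{enumerate}
\item If $\tau_R=0$ for all $R$, then $\Psi$ is a polynomial and $\kappa_1^*(u)=\infty$ for all $u\in V$.
\item If $\tau_R>0$, then $\max\{\kappa_R^*(u),\kappa_R^*(-u)\}\ge\tau_R/48$ for all $u\in V$.
\end{enumerate}
\end{lem}

The data therefore supply their own threshold, and the size of the bias in \eqref{e:est} need not be known.

\subsection{Algorithm for estimation of the neighborhood}

\begin{enumerate}
\item Compute $k=k_n$ and $\hat\Psi_n$.
\item Let $\hat R$ be the smallest maximizer of $\min(1,\hat\tau_R)/R$ among the integers $1\le R\le\log k$.
\item Put $\hat t=\max\{k^{-1/2},\ \min(1,\hat\tau_{\hat R})/100\}$.
\item Return
\[
\hat V_n=\bigl\{u\in B_k\setminus\{0\}:\ \max\{\hat\kappa_{\hat R}^*(u),\hat\kappa_{\hat R}^*(-u)\}>\hat t\,\bigr\}.
\]
\end{enumerate}

\begin{rem*}
When $D\le3$, any predictor computed with $\hat V_n$ eventually coincides with the same predictor computed with the true neighborhood. The bound on $D$ has to be assumed: the proof of Theorem \ref{t:no} shows that the hypothesis $D\le3$ has no consistent test on $\mathcal F$.
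\end{rem*}

\section{Conclusion}\label{s:con}

For real-valued fields the number of neighbors cannot be estimated in general, unlike in the discrete case. The idea of Loubes and Yao that dimension reduction should reveal this number is correct, for the conditional-law model and with a different estimator, exactly up to three indices.

Our estimators establish what is possible. They use very fine partitions, and we make no claim about their efficiency. The proof of Theorem \ref{t:D} uses large values of the neighbors, so it needs $p$ to be positive everywhere. It covers neither bounded fields nor models that restrict only the regression function.

\section{Proofs and technical results}\label{s:pr}

\subsection{Compatibility of the conditional densities}

We write $\Delta_{i,h}H$ for the function $\Delta_{i,h}\log p(x_i|x_{i+V})$. The letter $H$ stands for the formal logarithm of the joint density and is never used alone. For $u\ne0$ we have
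\[
\Delta_{u,h'}\Delta_{0,h}H=\Delta_{u,h'}\Delta_{0,h}\Psi .
\]
The next lemma is standard, see \cite{Be}.

\begin{lem}\label{l:comp}
Take a field of $\mathcal M$ and a finite set $\Lambda$.
\begin{enumerate}
\item Given $\xi_{\Lambda^c}$, the vector $\xi_\Lambda$ has an almost everywhere positive density. If $\Lambda$ is split into parts with no neighbors in different parts, the parts are conditionally independent.
\item $\Delta_{j,h'}\Delta_{i,h}H=\Delta_{i,h}\Delta_{j,h'}H$ everywhere. The sets $V_R$ and $V$ are symmetric.
\end{enumerate}
\end{lem}

\begin{proof}
For each $i$, the law of the field is equivalent to the product of Lebesgue measure in $x_i$ and the law of the other coordinates. This property passes to marginals. By induction, the law is equivalent to the product of Lebesgue measure on $\R^\Lambda$ and the law of $\xi_{\Lambda^c}$.

Let $f_\Lambda>0$ be the conditional density. For $i\in\Lambda$, the ratio $f_\Lambda/p(x_i|x_{i+V})$ does not depend on $x_i$. Hence $\Delta_{i,h}\log f_\Lambda=\Delta_{i,h}H$ almost everywhere. The increments of $\log f_\Lambda$ within one part therefore do not depend on the other parts, and $f_\Lambda$ factorizes.

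Differences commute, so the identity in (2) holds almost everywhere, and then everywhere by continuity. Finally, $u\in V_R$ if and only if some $\Delta_{u,h'}\Delta_{0,h}H(x)$ with its four points in the window is nonzero. A shift by $-u$ gives the symmetry.
\end{proof}

\subsection{Proof of Lemma \ref{l:est}}

Fix a level $k$ and a cell $E$. By the ergodic theorem, the count of $E$ divided by $|\mathcal L_{k,n}|$ converges almost surely to $\PP(\xi_{B_k}\in E\,|\,\mathcal J)$, where $\mathcal J$ is the $\sigma$-field of events invariant under $((k+1)\Z)^N$. Up to null sets, $\mathcal J$ is contained in the tail $\sigma$-field \cite[Proposition 14.9]{Ge}. The limit is thus positive by Lemma \ref{l:comp}. This proves $k_n\to\infty$.

Only levels with at most $\hat n$ cells can be selected, and these satisfy $2^k\le\hat n$. Take such a level with $V\subset B_k$. Given the field outside $\mathcal L_{k,n}$, the variables $\xi_i$, $i\in\mathcal L_{k,n}$, are independent. For the cell $I\times Q$ of $x=(x_0,x_*)$, the conditional mean of $\nu_k(x)$ is
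\[
\bar\nu_k(x)=\sum_i\frac{p(0|\xi_{i+V})}{p(0|0)}\int_Ie^{\Psi(y,\xi_{i+V})}p(y|0)\,dy .
\]
The sum is over those $i\in\mathcal L_{k,n}$ with $(\xi_{i+j})_{j\in B_k\setminus\{0\}}\in Q$. Hoeffding's inequality gives
\[
\PP\bigl(|\nu_k(x)-\bar\nu_k(x)|>\hat n^{3/5}\bigr)\le2\exp(-2\hat n^{1/5}).
\]
There are at most $\hat n^2$ choices of a level and a cell. By the Borel--Cantelli lemma, eventually $|\log\nu_k-\log\bar\nu_k|\le2\hat n^{-1/5}$ on all cells of level $k_n$.

For $x$ as in the lemma, the values of $\Psi$ in the sum are within $\omega_{R+1}(1/k)$ of $\Psi(x)$. So there are numbers $a(Q)$ and $b(I)$ with
\[
|\log\nu_k(x)-a(Q)-b(I)-\Psi(x)|\le\omega_{R+1}(1/k)+2\hat n^{-1/5}.
\]
The terms $a$ and $b$ cancel in $\hat\Psi_n$, and $\Psi$ vanishes at the three other points involved. Since eventually $8\hat n^{-1/5}\le1/k_n$, we get \eqref{e:est}.\qed

\subsection{Construction of the counterexamples}

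Fix a sequence $M$ for which \eqref{e:qa} fails. Choose a nonzero even $\chi\in\mathcal C^M$, supported in $(-1/2,1/2)$, with $0\le\chi\le1$. Choose $\beta\in(0,1)$ with $(1+\beta)^2/(1-\beta)^2\le1+\varepsilon$. For each integer $a\ge1$ put $I_a=(a-1/2,a+1/2)$ and
\[
\chi_a(y)=\chi(y-a)\frac{\varphi(a+1)}{\varphi(y)},\qquad f_{a,t}(y)=\chi_a(y)\sin(t(y-a)).
\]
These functions lie in $\mathcal C^M$, vanish outside $I_a$ and are bounded by $1$. Since $\chi$ is even,
\begin{equation}\label{e:cen}
\int f_{a,t}\,d\gamma=0,\qquad\int yf_{a,1}(y)\,d\gamma(y)>0 .
\end{equation}

A \emph{relay} consists of a path of distinct sites $v_0=0,v_1,\dots,v_r$ with $r\ge1$, distinct integer \emph{labels} $a_0,\dots,a_r$, and a \emph{frequency} $t\in[1,\infty]$. Each label must be at least the diameter of the path. Put $f_j=f_{a_j,1}$ for $j\in\{0,r\}$, and $f_j=f_{a_j,t}$ for $0<j<r$ if $t$ is finite. The \emph{weight} of the relay is
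\begin{align*}
w_t(y_0,\dots,y_r)&=\prod_{j=1}^r\bigl(1+\beta f_{j-1}(y_{j-1})f_j(y_j)\bigr)\quad\text{if }t<\infty,\\
w_\infty(y_0,\dots,y_r)&=1+\beta^rf_0(y_0)f_r(y_r)\prod_{0<j<r}\tfrac12\chi_{a_j}(y_j)^2 .
\end{align*}
Expand either weight. Each nonconstant term contains two different variables $y_j$ that enter only through the first power of $f_j$. With \eqref{e:cen}, this gives the following property.

\smallskip
\noindent$(*)$ Let $A\subset\{0,\dots,r\}$, and fix $y_j\notin I_{a_j}$ for $j\notin A$. Then the weight does not depend on these fixed values. It is a probability density with respect to $\bigotimes_{j\in A}\gamma(\cdot|I_{a_j})$, and it leaves the one-dimensional marginals unchanged.
\smallskip

Let $\mathcal G$ be a finite or countable family of relays with disjoint sets of labels. Draw independent variables $\eta_i\sim\gamma$, $i\in\Z^N$. For $g\in\mathcal G$ and $i\in\Z^N$, define the cluster
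\[
K(g,i)=\{i+v_j:\ 0\le j\le r,\ \eta_{i+v_j}\in I_{a_j}\}.
\]
The clusters are pairwise disjoint, because the value of $\eta$ at a site determines $g$ and $j$. On each cluster, draw new values from the law in $(*)$, using an independent uniform variable $U_{g,i}$. Keep $\eta$ at the other sites. Call the result $\xi$, the \emph{field of} $\mathcal G$.

Let $V(\mathcal G)$ consist of the steps $\pm(v_j-v_{j-1})$ of the relays of finite frequency, together with all differences $v_j-v_{j'}$, $j\ne j'$, of the relays of infinite frequency.

\begin{lem}\label{l:field}
Suppose that $V(\mathcal G)$ is finite.
\begin{enumerate}
\item The field of $\mathcal G$ is in $\mathcal M$. It has neighborhood $V(\mathcal G)$, satisfies $p\in\mathcal C^M$, and is polynomially mixing. If the paths have bounded diameter, it is in $\mathcal F$.
\item Let $\mathcal G$ be finite, and let $\PP_t$ be the law of the field when one chosen relay has frequency $t$. Then $\PP_t(E)\to\PP_\infty(E)$ as $t\to\infty$, for every Borel event $E$ that depends on finitely many sites.
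\end{enumerate}
\end{lem}

\begin{proof}
(1) The field is stationary, and $\xi_0\sim\gamma$ by $(*)$. For a finite box $\Lambda$, let $\xi^\Lambda$ be the result of the construction after $\eta$ has been set to $0$ outside $\Lambda$. The resampling keeps each value in its interval. So, by $(*)$, the density of $\xi^\Lambda$ with respect to $\gamma^{\otimes\Lambda}$ is
\begin{equation}\label{e:dens}
\prod_{g\in\mathcal G}\ \prod_{i\in\Z^N}w_g(x_{i+v_0},\dots,x_{i+v_r}),\qquad x=0\text{ outside }\Lambda,
\end{equation}
where $w_g$ is the weight of $g$. For each $x$, only finitely many factors differ from $1$.

Compare $x_0=y$ with $x_0=0$ in \eqref{e:dens}. For large $\Lambda$, the conditional density at the origin is
\[
p(y|x)=\varphi(y)F(y,x)\Big/\int F(y',x)\,d\gamma(y').
\]
Here $F=1$ unless $y\in I_{a_j}$ for a label $a_j$ of some relay. In that case, if the frequency is finite,
\[
F(y,x)=\prod_{0\le j'\le r,\ |j'-j|=1}\bigl(1+\beta f_j(y)f_{j'}(x_{v_{j'}-v_j})\bigr).
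\]
If the frequency is infinite, $F=w_\infty(x_{v_0-v_j},\dots,x_{v_r-v_j})$ with $x_0=y$.

For each $i$ we have $\xi_i^\Lambda=\xi_i$ for all large $\Lambda$. The finite-dimensional laws thus converge in total variation, and $\xi$ has the same conditional density. We have $\Psi=\log F$, so the neighborhood is $V(\mathcal G)$. Also $(1-\beta)^2\le F\le(1+\beta)^2$, which gives the bounds on $p/\varphi$ required in $\mathcal F$. When $x$ stays in a bounded set, only finitely many relays contribute to $F$, whatever the value of $y$. There $F$ and its integral are finite sums of products of functions of $\mathcal C^M$. Hence $p\in\mathcal C^M$.

The value $\xi_i$ is determined by the inputs $(\eta_j,(U_{g,j})_g)$ within one path diameter of $i$. This gives finite dependence when the diameters are bounded. In general, by the condition on the labels, the inputs within distance $|\eta_i|+1$ suffice. Given $A$ and $t$, put $\rho_i=t/2$ for $i\in A$, and $\rho_i=\mathrm{dist}(i,A)/2$ when $\mathrm{dist}(i,A)\ge t$. Replace $\xi_i$ by $0$ whenever $|\eta_i|+1\ge\rho_i$. The two modified families use disjoint inputs, so they are independent. By the Gaussian tail bound, some replacement occurs with probability at most $C|A|e^{-t}$. This proves \eqref{e:mix}.

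(2) Choose $\Lambda$ so that $\xi^\Lambda=\xi$ on the sites of $E$. Split $\R^\Lambda$ into finitely many pieces, according to which interval of $\mathcal G$, if any, contains each coordinate. On each piece the clusters are fixed and disjoint. Expand the factors of \eqref{e:dens} that belong to the chosen relay. In each term, each variable enters through $1$, $f_j$ or $f_j^2$.

For $0<j<r$, the Riemann--Lebesgue lemma gives $f_j\to0$ and $f_j^2\to\chi_{a_j}^2/2$ in the weak-$*$ topology of $L^\infty$. Bounded weak-$*$ convergence is preserved by products of functions of different variables. A nonempty proper set of edges of the path meets some inner vertex exactly once, so its term tends to $0$. The two remaining terms of each $w_t$ tend to those of $w_\infty$. The other factors of \eqref{e:dens} are bounded and do not depend on $t$. Integrating over $E$ gives the claim.
\end{proof}

Thus a relay of high finite frequency links only consecutive sites of its path, but on any given event it imitates a relay that links all of them.

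Fix a finite symmetric set $V$. The \emph{basic relays} are fixed relays of frequency $1$ with paths $(0,u)$, $u\in V$. Let $\pi$ be a path with steps in $V$. A \emph{trial field for} $(V,\pi)$ is the field of a finite family made of the basic relays, any other relays of finite frequency with steps in $V$, and one relay of infinite frequency with path $\pi$. Trial fields belong to $\mathcal F$ and have $p\in\mathcal C^M$.

\begin{lem}\label{l:diag}
Let $\pi_1,\pi_2,\dots$ be paths with steps in $V$, and let $E_{n,l}$ be events determined by $\xi_{\mathcal I_n}$. Suppose that $\PP(E_{n,l})\to1$ as $n\to\infty$, for each $l$ and each trial field for $(V,\pi_l)$. Then there are integers $n_1<n_2<\cdots$ and a polynomially mixing field of $\mathcal M$, with neighborhood $V$ and $p\in\mathcal C^M$, such that
\[
\PP(E_{n_l,l})\ge1-2^{1-l}\quad\text{for all }l.
\]
If the paths have bounded diameter, this field is in $\mathcal F$.
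\end{lem}

\begin{proof}
Start with the basic relays and $n_0=1$. At stage $l$, add a relay with path $\pi_l$. Take its labels larger than all earlier ones, and so large that the smallest of them, $a$, satisfies
\[
n_{l-1}^N\,\gamma\bigl((a-1,\infty)\bigr)\le2^{-l}.
\]
Give it first the frequency $\infty$. The current family then defines a trial field, so $\PP(E_{n_l,l})>1-2^{-l}$ for some $n_l>n_{l-1}$. By Lemma \ref{l:field}(2), this inequality also holds for some finite frequency. Fix that frequency and go to the next stage.

In the final family all frequencies are finite, so its field has neighborhood $V$. Build this field and the field of stage $l$ from the same inputs. They agree on $\mathcal I_{n_l}$ unless some $\eta_i$, $i\in\mathcal I_{n_l}$, lies in an interval of a later relay. This has probability at most $2^{-l-1}$. The other properties follow from Lemma \ref{l:field}(1).
\end{proof}

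\subsection{Proof of Theorem \ref{t:no}}

We first check that the regression function of a trial field depends on $x_{v_r}$, where $v_r$ is the endpoint of $\pi$. Use the labels of the relay of infinite frequency. Choose $x$ with $\chi_{a_j}(x_{v_j})\ne0$ for $0<j<r$, with $f_r(x_{v_r})\ne0$, and with all other coordinates zero. Then $F(y,x)=1+cf_0(y)$ with $c\ne0$, so $m(x)\ne0$ by \eqref{e:cen}. Changing $x_{v_r}$ to $0$ gives $F=1$ and $m=0$.

(1) Take $V=\{\pm u\}$ and $\pi_l=(0,u,2u)$ for all $l$. Let $d_1$ be the number of neighbors associated with $V$. Every trial field has neighborhood $\{\pm u,\pm2u\}$ and satisfies $d\ge d_0>d_1$.

It also has $D=4$. Indeed, for a suitable $x_0\in I_{a_0}$, $\Psi$ is a nonzero compactly supported function of $(x_u,x_{2u})$. For a suitable $x_0\in I_{a_2}$, it is such a function of $(x_{-u},x_{-2u})$. So no nonzero direction in the space of the four neighbors leaves $\Psi$ invariant.

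Given a weakly consistent estimator of $d$ or $d_0$, apply Lemma \ref{l:diag} to the events $\{\hat d_n>d_1\}$. Given one of $D$, use $\{\hat D_n=4\}$. The resulting field is in $\mathcal F$ and has $d_0\le d=d_1$ and $D\le2$. The estimator is not consistent for this field, a contradiction.

(2) Let $V$ consist of the $2N$ nearest sites, fix $u\in V$, and let $\pi_l=(0,u,\dots,lu)$. Trial fields for $(V,\pi_l)$ have $d_0\ge l$. Apply Lemma \ref{l:diag} to $E_{n,l}=\{\hat d_n\ge l\}$. By the Borel--Cantelli lemma, almost surely $\hat d_{n_l}\ge l$ for all large $l$.\qed

\subsection{Proof of Theorem \ref{t:qa}}

If \eqref{e:qa} fails, all the fields used in the proof of Theorem \ref{t:no}(1) can be built with $p\in\mathcal C^M$. This gives the negative part.

Suppose \eqref{e:qa} holds. Then $\Psi\in\mathcal C^M$. If $u\notin V_1\cup\{0\}$, the function $\Psi(x)-\Psi(x-x_ue_u)$ vanishes on an open set, hence everywhere. Thus $V_1=V$. Since $\Psi$ is locally Lipschitz, $\delta_n(1)=O(1/k)$. The result follows from \eqref{e:c1}.\qed

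\subsection{Proof of Theorem \ref{t:gr}}

Clearly (1) implies (2).

\emph{(2) implies (3).} Let $u,u'\in V$ with $u+u'\ne0$, and put $V^+=V\cup\{\pm(u+u')\}$. Trial fields for the path $(0,u,u+u')$ have neighborhood $V^+$. Lemma \ref{l:diag} gives a field of $\mathcal F$ with neighborhood $V$ for which $\PP(\hat\theta_{n_l}=\theta(V^+))\to1$. Hence $\theta(V)=\theta(V^+)$.

Let $V^{(r)}$ be the set of nonzero sums of at most $r$ elements of $V$. If $\langle V\rangle=\langle U\rangle$, choose $r$ with $U\subset V^{(r)}$ and $V\subset U^{(r)}$. Adding one pair of sums at a time, we can reach $V^{(r)}\cup U^{(r)}$ from $V$ and also from $U$. So $\theta(V)=\theta(U)$.

\emph{(3) implies (1).} It suffices to estimate $\langle V\rangle$. Let $\Gamma$ be a subgroup of $\Z^N$.

Suppose $V\subset\Gamma$. By Lemma \ref{l:comp}, $\xi_{\Lambda\cap\Gamma}$ and $\xi_{\Lambda\setminus\Gamma}$ are independent given $\xi_{\Lambda^c}$. Condition \eqref{e:mix} makes the tail $\sigma$-field trivial. Letting $\Lambda\uparrow\Z^N$ and using reverse martingale convergence, we find that $\xi_\Gamma$ and $\xi_{\Gamma^c}$ are independent.

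Suppose $V\not\subset\Gamma$. Then $\xi_{(V\cup\{0\})\cap\Gamma}$ and $\xi_{V\setminus\Gamma}$ are dependent, since otherwise $p$ would not depend on $x_{V\setminus\Gamma}$. As $\Gamma$ varies, only finitely many such pairs of vectors occur.

List the events $\{\xi_i\le q_i,\ i\in A\}$ with a finite nonempty base $A$ and rational $q_i$. For $2^s\le n<2^{s+1}$, retain those of the first $s$ events whose base lies in $B_s$. Estimate their probabilities, and those of their pairwise intersections, by averaging over the translates of $B_s$ contained in $\mathcal I_{2^s}$. A proportion $O(2^{-s/2})$ of the pairs of translates are within distance $2^{s/2}$, and \eqref{e:mix} bounds the covariance of the other pairs. Each average therefore has variance at most $Cs^C2^{-c's}$ for some $C,c'>0$. By Chebyshev's inequality and the Borel--Cantelli lemma, all errors are eventually at most $s^{-2}$.

Reject $\Gamma$ if two retained events, one based in $\Gamma$ and one in $\Gamma^c$, have an empirical covariance larger than $1/s$ in absolute value. Eventually no subgroup containing $V$ is rejected. All the other subgroups are eventually rejected together, because finitely many pairs of events witness their dependence. The intersection of the subgroups not rejected is then $\langle V\rangle$.\qed

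\subsection{Proof of Proposition \ref{p:pos}}

(1) Let $R(k)$ be the largest $R<k$ such that $\omega_{R+1}(1/k)\le1/R$ on $\mathcal P_1\cup\dots\cup\mathcal P_R$. Then $R(k)\to\infty$. For each field of the union, eventually $\delta_n(R(k))\le5/R(k)$. By \eqref{e:c1}, the set $\{u:\hat\kappa_{R(k)}(u)>10/R(k)\}$ is eventually $V$.

(2) For $j\ge0$ let
\[
s_{j,n}=\sum_{1\le R<k}2^{-R}\min\bigl\{1,\max_u\hat\kappa_R(u)\bigr\},
\]
where $u$ ranges over $B_k\setminus\{0,i(1),\dots,i(j)\}$ and an empty maximum is $0$. By \eqref{e:c1}, $s_{j,n}$ converges almost surely, and its limit is zero exactly when $j\ge d$.

Flag $j$ at time $n$ if $s_{j,n}\le1/(1+c)$, where $c$ is the number of earlier times at which $j$ was flagged. Each $j<d$ is flagged finitely often, and $d$ is flagged infinitely often. Take for $\hat d_n$ the least $j$ flagged at time $n$.\qed

\subsection{Proof of Lemma \ref{l:gap}}

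We use two simple facts. First, a continuous function whose differences of some fixed order vanish in each variable is a polynomial. Second,
\begin{equation}\label{e:inf}
\text{if }u\in V_R\text{ and }\Psi\text{ is a polynomial in }x_u,\text{ then }\kappa_R^*(u)=\infty .
\end{equation}

(1) We have $\Delta_{0,h}^2\Psi=0$, hence $\Delta_{0,h}^2\Delta_{-u,h'}H=0$ for $u\ne0$. A shift by $u$ gives $\Delta_{u,h}^2\Delta_{0,h'}\Psi=0$. As $\Psi$ vanishes at $x_0=0$, we get $\Delta_{u,h}^2\Psi=0$. So $\Psi$ is a polynomial, $V_1=V$, and \eqref{e:inf} applies.

(2) Identify a finitely supported vector $\zeta$ with the Laurent polynomial $\sum_i\zeta_iz^i$ and with the linear form $\zeta\cdot x$. Put
\[
W=\R e_0\oplus S,\qquad W_i=z^iW,
\]
so that $\dim W\le4$. The function $\Delta_{i,h}H$ is invariant under translation of $x$ by $W_i^\perp$. By Lemma \ref{l:comp}(2), a mixed difference can be computed starting from any of its sites. Hence
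\begin{equation}\label{e:inv}
\begin{gathered}
\Delta_{i_1,h_1}\cdots\Delta_{i_q,h_q}H\ \text{ depends on $x$ only through}\\
\text{the forms in }W_{i_1}\cap\dots\cap W_{i_q}.
\end{gathered}
\end{equation}
We also write $\partial_iH=\partial_i\log p(x_i|x_{i+V})$, a distribution in finitely many variables. Passing to the limit in Lemma \ref{l:comp}(2) gives $\partial_j\partial_iH=\partial_i\partial_jH$. A superscript $\C$ denotes complexification. We distinguish three cases.

\medskip\noindent\emph{Case 1: $S$ contains $e_u$ and $e_{-u}$ for some $u$.}
Then $S=\mathrm{span}(e_u,e_{-u},a)$, where $a$ has support $V\setminus\{\pm u\}$, possibly empty. If $j$ is in this support, so is $-j$. The vector $a_{-j}e_j-a_je_{-j}$ is orthogonal to $W$, so
\[
a_{-j}\,\partial_j\partial_0H=a_j\,\partial_{-j}\partial_0H .
\]
But $\partial_{-j}\partial_0H$ is the shift of $\partial_j\partial_0H$ by $-j$. The finite set of sites on which $\partial_j\partial_0H$ depends is therefore invariant under this shift, so it is empty. Thus $\partial_j\partial_0\Psi$ is a constant $c_j$, and
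\[
\Psi(x)=\Psi_1(x_0,x_u,x_{-u})+\sum_{j\in V\setminus\{\pm u\}}c_jx_0x_j .
\]
Each $c_j$ is nonzero because $j\in V$. So $\kappa_R^*(j)=\infty$ for these $j$. Since $\Psi_1(x_0,0,0)=0$, we have $|\Psi_1|\le\kappa_R(u)+\kappa_R(-u)$ on the window. Hence $\tau_R\le4(\kappa_R(u)+\kappa_R(-u))$, which settles this case.

\medskip\noindent\emph{Case 2: some complex vector $\zeta$, whose support $A$ has at least three points, lies in $W_i^\C$ for all $i\in A$.}
The translates of $\zeta$ are linearly independent. The vectors $z^{-i}\zeta$, $i\in A$, lie in $W^\C$. Their span does not contain $1=e_0$, because only monomials are invertible. Therefore
\[
|A|=3,\qquad W^\C=\C\oplus\zeta\,\C^{-A},\qquad V=(A-A)\setminus\{0\},
\]
where $\C^{-A}$ is the space of Laurent polynomials supported in $-A$. In particular $|V|\le6$.

Let $l\in V$. We claim that $W_0^\C\cap W_l^\C$ is spanned by the translates of $\zeta$ whose support contains $0$ and $l$. These translates clearly belong to it. Conversely, write an element of the intersection as
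\[
c+\zeta P=z^l(c'+\zeta P'),\qquad P,P'\in\C^{-A}.
\]
Then $c-c'z^l=\zeta Q$ with $Q=z^lP'-P$. Suppose $Q\ne0$. The Newton polytope of $\zeta Q$ is the Minkowski sum of those of $\zeta$ and $Q$, and it lies in the segment $[0,l]$. The polytope of $\zeta$ already contains a translate of this segment, so $Q$ is a monomial. Then $\zeta Q$ has three terms, a contradiction. Hence $Q=0$ and $c=c'=0$. So $P$ is supported in $(-A)\cap(l-A)$, which proves the claim.

There are one or two such translates. Call them $\zeta^1$ and $\zeta^2$, with supports $\{0,l,b_1\}$ and $\{0,l,b_2\}$, where $b_1\ne b_2$. If there is only one, omit all terms with index $2$ below. Applying the claim to $l$ and to $b_1$ gives
\[
W_0^\C\cap W_l^\C\cap W_{b_1}^\C=\C\zeta^1 .
\]
This space is stable under conjugation, so we may take $\zeta$ real. By \eqref{e:inv}, $\Delta_{0,h}\Delta_{l,h'}H$ is a function of $(\zeta^1\cdot x,\zeta^2\cdot x)$, and its increments in $x_{b_1}$ depend only on $\zeta^1\cdot x$. Since $\zeta^2_{b_1}=0$, it follows that, for fixed $h$ and $h'$,
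\begin{equation}\label{e:ridge}
\Delta_{0,h}\Delta_{l,h'}H(x)=g_1(\zeta^1\cdot x)+g_2(\zeta^2\cdot x).
\end{equation}

Now take a second difference that attains $\tau_R$, and set its coordinates in $V$ to zero one at a time. At the end it vanishes. So there are $l\in V$ and $x,h,h'$ with
\[
|\Delta_{0,h}^2\Delta_{l,h'}\Psi(x)|\ge\tau_R/6,
\]
all the points involved being in the window. This gives $\kappa_R(l)\ge\tau_R/24$. By \eqref{e:ridge}, after exchanging the indices if necessary,
\[
|g_1(\zeta^1\cdot x+h\zeta_0^1)-g_1(\zeta^1\cdot x)|\ge\tau_R/12 .
\]
Put $b=b_1$ and $s=h\zeta_0^1/\zeta_b^1$. The last inequality reads
\[
|\Delta_{b,s}\Delta_{0,h}\Delta_{l,h'}H(x)|\ge\tau_R/12 .
\]
Only the coordinate $b$ can leave the window here. Computed from site $0$, the left side is at most $4\kappa_R^*(b)$. Computed from site $l$, it is at most $4\kappa_R^*(b-l)$. Since $V=\{\pm l,\pm b,\pm(b-l)\}$, this case is settled.

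\medskip\noindent\emph{Case 3: neither of the above holds.}
Let $J=\{j:e_j\in S\}$. Then $J\cap(-J)=\emptyset$. The distribution $\partial_0H$ on $\R^{V\cup\{0\}}$ is annihilated by the constant coefficient operators with symbols
\[
v\cdot\zeta\quad(v\perp W_0),\qquad\zeta_i\,(v\cdot\zeta)\quad(i\in V,\ v\perp W_i).
\]
A common zero $\zeta\in\C^{V\cup\{0\}}$ of these polynomials lies in $W_0^\C$, and in $W_i^\C$ for every $i$ in its support. A support of three or more points gives Case 2. A support $\{i,i'\}$ gives $e_{i'-i},e_{i-i'}\in S$, which is Case 1. So $\zeta$ is a multiple of $e_0$ or of some $e_j$, $j\in J$.

For $u\in V\setminus J$, the coordinate $\zeta_u$ thus vanishes at all common zeros. By Hilbert's Nullstellensatz there is $q\ge1$ with
\begin{equation}\label{e:nul}
\partial_u^q\partial_0H=0\qquad\text{for all }u\in V\setminus J .
\end{equation}
As in (1), $\Psi$ is then a polynomial in each such $x_u$. Every pair $\{\pm u\}\subset V$ has a member outside $J$. By \eqref{e:inf}, it remains to prove $V_R=V$.

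Shifting \eqref{e:nul} gives $\partial_j\partial_0^qH=0$ for $j\in V\setminus(-J)$. The distribution $\partial_0^qH$ is also invariant under $W^\perp$. So it depends only on $x_0$ and on the forms in $S\cap\R^{-J}$.

Suppose $S\cap\R^{-J}=\{0\}$. Then $\partial_j\partial_0^qH=0$ for all $j\ne0$, and by a shift $\partial_j^q\partial_0H=0$ as well. Since $\Psi$ vanishes at $x_0=0$ and at $x_V=0$, its differences of order $q$ vanish in every variable. So $\Psi$ is a polynomial and $V_R=V$.

Otherwise take a nonzero $a\in S\cap\R^{-J}$. Its support has at least two points, because $J\cap(-J)=\emptyset$. As $|J|+1\le D\le3$, we must have
\[
J=\{j,j'\},\qquad S=\mathrm{span}(e_j,e_{j'},a),\qquad V=\{\pm j,\pm j'\},
\]
with $a_{-j}a_{-j'}\ne0$. The set $V_R$ is symmetric, and it is nonempty because $\tau_R>0$. So it contains $-j$ or $-j'$. The variables $x_{-j}$ and $x_{-j'}$ enter $\Psi$ only through $a\cdot x$. If $\Psi$ were constant in one of them on the window, it would be constant in the other. Hence $V_R$ contains both, and $V_R=V$.\qed

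\subsection{Proof of Theorem \ref{t:D}}

All the fields in Theorem \ref{t:no}(1) have $D\le|V|\le4$. This gives the negative part. Now let $D\le3$, and work on the event of Lemma \ref{l:est}.

Suppose first that $\tau_R=0$ for all $R$. By Lemma \ref{l:gap}(1), $\Psi$ is a polynomial, so $\delta_n(\hat R)=O((\log k)^C/k)$ for some $C$. By \eqref{e:c2}, eventually $\hat\kappa_{\hat R}^*(u)<k^{-1/2}\le\hat t$ for all $u\notin V$. For $u\in V$ we have $\hat\kappa_{\hat R}^*(u)\ge\hat\kappa_1^*(u)\to\infty$, while $\hat t\le1$. So eventually $\hat V_n=V$.

Suppose next that $\tau_{R_0}>0$, and put $c=\min(1,\tau_{R_0})/(2R_0)$. By \eqref{e:c1}, the maximum in step (2) of the algorithm is eventually at least $c$. Hence $\hat R\le1/c$ and $\hat\tau_{\hat R}\ge c$, and eventually
\[
c/100\le\hat t\le\hat\tau_{\hat R}/100 .
\]
Since $\hat R$ stays in a finite set, $\delta_n(\hat R)\to0$ and $\hat\tau_{\hat R}-\tau_{\hat R}\to0$. By \eqref{e:c2}, all sites outside $V$ are eventually excluded. For $u\in V$, Lemma \ref{l:gap}(2) and \eqref{e:c2} give
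\[
\max\{\hat\kappa_{\hat R}^*(u),\hat\kappa_{\hat R}^*(-u)\}\ge\hat\tau_{\hat R}/48-o(1)>\hat t
\]
for large $n$. So again eventually $\hat V_n=V$.\qed

\end{document}
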